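# UNIFORM QUADRATIC GROWTH OF NONSMOOTH COMPOSITE FUNCTIONS UNDER A GIVEN PARAMETERIZATION

Claude

*Autonomous unpublished manuscript*

We study functions $g(\mathcal F(x,u))$, where $g$ is real valued, convex, and positively homogeneous, and $\mathcal F$ is a $C^2$ mapping that vanishes at a reference stationary point. We give a condition on the first two derivatives of $\mathcal F$ at that point which implies uniform quadratic growth for this particular parameterization. Neither nondegeneracy nor strict complementarity is assumed. If the affine hull of $\partial g(0)$ misses the origin, the condition is also necessary for uniform quadratic growth to hold for all mappings with the same two derivatives. We put it in closed form for piecewise linear $g$ and, under nondegeneracy, for the largest eigenvalue function.

*Key words.* Decomposable functions, uniform quadratic growth, second-order conditions, sensitivity analysis, eigenvalue optimization.

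**1. Introduction.** The data of an optimization problem usually depend on a few specific parameters, and stability is needed only with respect to these. Consider the problem

$$\operatorname*{Min}_x\ \varphi(x,u):=g(\mathcal F(x,u)). \tag{1.1}$$

Here $g\colon\mathbb R^m\to\mathbb R$ is convex and positively homogeneous, and $\mathcal F$ is a $C^2$ mapping, defined near the origin of $\mathbb R^n\times\mathbb R^l$, with $\mathcal F(0,0)=0$. Put $F:=\mathcal F(\cdot,0)$. Then $f:=g\circ F$ is *decomposable* at $0$ in the sense of Shapiro (2003). A point $x$ is *stationary* for (1.1) if $D_x\mathcal F(x,u)^*\lambda=0$ for some $\lambda\in\partial g(\mathcal F(x,u))$. We assume throughout that $x=0$ is stationary for $u=0$.

DEFINITION 1.1. The parameterization $\mathcal F$ has *uniform quadratic growth* if there are $c>0$ and neighborhoods $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^l$ of the origins such that

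$$\varphi(x,u)\ge\varphi(\hat x,u)+c\|x-\hat x\|^2,\qquad\forall\,x\in\mathcal X,$$

whenever $u\in\mathcal U$ and $\hat x\in\mathcal X$ is stationary for (1.1).

Bonnans and Shapiro (2000) and Shapiro (2003) require this property of *every* smooth parameterization of $F$. Theorem 5.2 of Shapiro (2003) characterizes that requirement under nondegeneracy and strict complementarity, and the general case is left open there.

Later work relaxed these assumptions. For nondegenerate problems, see Sun (2006) on semidefinite programs and Mordukhovich et al. (2015) on cone reducible constraints. Ouyang and Milzarek (2023) treat decomposable functions under a constraint qualification and a geometric assumption on $\partial g(0)$. For degenerate problems, stability follows from a strong second-order condition imposed at every multiplier (Kojima 1980, Benko and Rockafellar 2026). Uniform growth under all small linear (tilt) perturbations of the objective, possibly together with other parameters, is studied in Drusvyatskiy and Lewis (2013), Mordukhovich and Nghia (2014), Gfrerer and Mordukhovich (2015), Benko et al. (2019), and Mordukhovich et al. (2025).

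All these results concern classes of perturbations that contain every small tilt. A given parameterization can have uniform quadratic growth and lose it when tilts are added (Example 2.1). Such cases are outside the scope of these results.

Our main result, Theorem 4.1, gives a sufficient second-order condition for a given parameterization, with no nondegeneracy or strict complementarity assumption. Under the normalization (1.2) below, it is the weakest sufficient condition that can be stated in terms of $g$, $D\mathcal F(0)$, and $D^2\mathcal F(0)$. Shapiro's theorem, and a general criterion for his all-parameterization property, follow from the special case in which the parameter does not enter these derivatives. In §5 we compute the condition for piecewise linear $g$ and for nondegenerate largest eigenvalue problems.

Two ideas are borrowed. Testing necessity over all problems with the same two derivatives is done for tilt stability of nonlinear programs in Gfrerer and Mordukhovich (2015). Restricting limits to the directions generated by the parameterization is used for the Aubin property in Gfrerer and Outrata (2016). The main difficulty here is to obtain growth on a *fixed* neighborhood when tilts are not available. We do this by a mountain pass argument.

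REMARK 1.1. For necessity statements only, we assume that

$$\text{there is } e\in\mathbb R^m \text{ such that } \lambda^Te=1 \text{ for all }\lambda\in\partial g(0). \tag{1.2}$$

Equivalently, the affine hull of $\partial g(0)$ misses the origin. In that case $g(y+\tau e)=g(y)+\tau$. Condition (1.2) holds for max-functions and for sums of largest eigenvalues. It can always be arranged by passing to the outer function $(y,\tau)\mapsto g(y)+\tau$, which amounts to admitting smooth additive perturbations of the objective.

We use the following notation. Let $C:=\partial g(0)$ and $L:=(C-C)^\perp$. The tangent and normal cones to $C$ are $T_C$ and $N_C$, relative interior is denoted by $\operatorname{ri}$, and range by $\operatorname{rge}$. We have $\lambda\in\partial g(y)$ iff $\lambda\in C$ and $y\in N_C(\lambda)$. Directions in $\mathbb R^n\times\mathbb R^l$ are written $v=(p,d)$. Put

$$\mathcal A:=D\mathcal F(0),\quad \mathcal B:=D^2\mathcal F(0),\quad A:=DF(0),\quad B:=D^2F(0),\quad B_vh:=\mathcal B(v,(h,0)).$$

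The multiplier set and the critical cone are

$$\Lambda:=\{\lambda\in C\colon A^*\lambda=0\}\neq\emptyset,\qquad \mathscr C:=\{h\colon g(Ah)=0\}.$$

By Shapiro (2003, Proposition 4.1), we have $f(x)\ge c\|x\|^2$ near $0$ for some $c>0$ iff

$$\max_{\lambda\in\Lambda}\lambda^TB(h,h)>0,\qquad\forall\,h\in\mathscr C\setminus\{0\}. \tag{1.3}$$

Finally, $[\mathcal F]$ denotes the class of $C^2$ mappings $\mathcal G$ with $\mathcal G(0)=0$, $D\mathcal G(0)=\mathcal A$, and $D^2\mathcal G(0)=\mathcal B$.

**2. Examples.** The following examples show what a criterion for a given parameterization has to detect. The claims about $[\mathcal F]$ in Examples 2.1 and 2.3 are verified in §5.

EXAMPLE 2.1. Let $g(y):=\max\{y_1,y_2\}$, $\beta>0$, and

$$\mathcal F(x,u):=(2x^2+ux,\ -x^2-\beta ux),\qquad x,u\in\mathbb R.$$

Every point of $C$ is a multiplier, and the multiplier $(0,1)$ gives a negative Hessian. For $u\ne0$, the function $\varphi(\cdot,u)$ is strictly concave between $0$ and $-(1+\beta)u/3$, with slopes of order $|u|$. Hence uniform quadratic growth fails once tilts are added. Nevertheless, all mappings in $[\mathcal F]$ have uniform quadratic growth iff $\beta>2$.

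EXAMPLE 2.2. With the same $g$, the mappings $(2x^2,-x^2)$ and $(2x^2,-x^2+u^4)$ have the same first and second derivatives at the origin. The first has uniform quadratic growth. For the second, $x=0$ is a strict local maximizer whenever $u\ne0$. So no condition on $\mathcal A$ and $\mathcal B$ is necessary and sufficient for each individual mapping. This is why we work with the class $[\mathcal F]$.

EXAMPLE 2.3. Let $g$ be the largest eigenvalue of a symmetric $3\times3$ matrix, and

$$\mathcal F(x,u):=\Big[\tfrac12(x_1^2-x_2^2+x_3^2)+u(x_3-x_1)\Big]I-X(x),\qquad X(x):=\begin{pmatrix}0&x_4&x_5\\x_4&x_1&x_2\\x_5&x_2&x_3\end{pmatrix}.$$

The only multiplier is $\operatorname{diag}(1,0,0)$, and $\mathscr C=\{h\colon X(h)\succeq0\}$. The Hessian form $h_1^2-h_2^2+h_3^2$ satisfies (1.3), but it is indefinite on the linear span of $\mathscr C$. Thus the strong second-order condition fails. Still, all mappings in $[\mathcal F]$ have uniform quadratic growth.

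**3. The curvature term.** In this section we define the term that will be added to the Hessian of the Lagrangian. For $\lambda\in C$, let

$$E_\lambda(y):=g(y)-\lambda^Ty.$$

This function is nonnegative and positively homogeneous, and it vanishes at $y$ iff $\lambda\in\partial g(y)$. It is unchanged when an element of $L$ is added to $y$. If $\lambda\in\partial g(y)$, then

$$g(y')-g(y)=E_\lambda(y')+\lambda^T(y'-y),\qquad\forall\,y'. \tag{3.1}$$

For $t_k\downarrow0$ and $v_k\to v$, Taylor's formula gives

$$\mathcal F(t_kv_k)=t_k\mathcal Av_k+\tfrac12t_k^2\mathcal B(v,v)+o(t_k^2),\qquad D_x\mathcal F(t_kv_k)=A+t_kB_v+o(t_k). \tag{3.2}$$

DEFINITION 3.1. Let $v\in\mathbb R^n\times\mathbb R^l$, $\lambda\in\Lambda$, and $h\in\mathbb R^n$. A sequence $(t_k,s_k,v_k,\lambda_k,h_k,y_k,w_k)$ is *admissible* for $(v,\lambda,h)$ if

$$0<t_k\to0,\qquad 0<s_k=o(t_k^2),\qquad (v_k,\lambda_k,h_k)\to(v,\lambda,h),\qquad\lambda_k\in\partial g(y_k),$$

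and

$$y_k=t_k\mathcal Av_k+\tfrac12t_k^2\mathcal B(v,v)+o(t_k^2), \tag{3.3}$$

$$A^*\lambda_k+t_kB_v^*\lambda=o(t_k), \tag{3.4}$$

$$w_k=Ah_k+t_kB_vh+o(t_k). \tag{3.5}$$

The *curvature term* $\Theta(v,\lambda,h)\in[0,+\infty]$ is the infimum of

$$\liminf_{k\to\infty}\ 2s_k^{-2}E_{\lambda_k}(y_k+s_kw_k) \tag{3.6}$$

over all admissible sequences. It is $+\infty$ if there are none.

Thus $\Theta$ is a directional version of the strict second subderivative of $g$, and it depends only on $g$, $\mathcal A$, and $\mathcal B$. Its value is the same if (3.3) and (3.5) are required only modulo $L$. Admissibility asks that finitely many quantities tend to zero. Hence, by a diagonal argument, a finite value of $\Theta$ is the limit of the quotients in (3.6) along some admissible sequence.

For $\lambda\in C$, let $K(\lambda)$ be the set of $w$ for which there are $y_k\to0$, $s_k\downarrow0$, $w_k\to w$, and $\lambda_k\to\lambda$ with $\lambda_k\in\partial g(y_k)$ and

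$$E_{\lambda_k}(y_k+s_kw_k)=O(s_k^2). \tag{3.7}$$

PROPOSITION 3.1. *Let $\lambda\in\Lambda$.*

(i) *The set $K(\lambda)$ contains the linear span of $N_C(\lambda)$. If $\lambda\in\operatorname{ri}C$, then $K(\lambda)=L$.*

(ii) *If $\Theta(v,\lambda,h)$ is finite, then $Ah\in K(\lambda)$.*

(iii) *If $\mathcal Av=0$, $\mathcal B(v,\cdot)=0$, and $Ah\in K(\lambda)$, then $\Theta(v,\lambda,h)=0$.*

PROOF. (i) For $\nu,\nu'\in N_C(\lambda)$, take $\lambda_k=\lambda$, $y_k=s_k\nu$, and $w_k=\nu'-\nu$. This proves the first claim. If $\lambda\in\operatorname{ri}C$, then $N_C(\lambda)=L$, and $E_{\lambda_k}(\cdot)\ge\gamma\operatorname{dist}(\cdot,L)$ for some $\gamma>0$ and all large $k$. Hence $y_k\in L$, and (3.7) gives $w\in L$.

(ii) This follows directly from the definitions.

(iii) Take sequences as in (3.7) with $w=Ah$. Multiplying $y_k$ and $s_k$ by $\rho_k>0$ divides the quotient in (3.6) by $\rho_k$. Letting $\rho_k\to\infty$ slowly, we may therefore assume that this quotient tends to zero. Put $v_k=v$ and $h_k=h$. Choose $t_k\to0$ so slowly that $\|y_k\|+s_k=o(t_k^2)$ and $\|A^*\lambda_k\|+\|w_k-Ah\|=o(t_k)$. The resulting sequence is admissible. □

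**4. Perturbation analysis.** We need two lemmas. The first is a form of the known fact that a mountain pass level contains a critical point which is not a local minimizer (cf. Pucci and Serrin 1984). Here an interior point $x$ is called stationary for $\psi$ if $\psi'(x,\cdot)\ge0$. For (1.1) this agrees with the definition in §1.

LEMMA 4.1. *Let $\psi$ be continuous on a closed ball $\mathcal X$, with $\psi+\frac\gamma2\|\cdot\|^2$ convex for some $\gamma\ge0$. Let $a$ and $b$ be interior points such that $a$ is stationary, $\psi(b)<\psi(a)$, and the maximum of $\psi$ on $[a,b]$ is less than its minimum on the boundary of $\mathcal X$. Then $\psi$ has an interior stationary point which is not a local minimizer.*

PROOF. Let $P(x)$ minimize the strongly convex function $\psi+\frac{\gamma+1}2\|\cdot-x\|^2$ over $\mathcal X$. The mapping $P$ is continuous, and $\psi(P(x))<\psi(x)$ unless $P(x)=x$. An interior point is fixed by $P$ iff it is stationary.

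Consider the compact connected subsets of $\mathcal X$ that contain $a$ and a point where $\psi\le\psi(b)$. This family contains $[a,b]$ and is compact in the Hausdorff metric. Choose a member $S$ with the least value $\ell$ of $\max_S\psi$. The set $P(S)$ also belongs to the family, and so $\max_{P(S)}\psi=\ell$.

The set $\{x\in P(S)\colon\psi(x)=\ell\}$ is nonempty and closed. It is not all of $P(S)$, because $\ell\ge\psi(a)>\psi(b)$. Since $P(S)$ is connected, some point $\tilde x$ of this set is a limit of points where $\psi<\ell$. Thus $\tilde x$ is not a local minimizer. Write $\tilde x=P(x)$ with $x\in S$. Then $\psi(x)\le\ell=\psi(P(x))$, and so $x=\tilde x$ is fixed by $P$. It is interior because $\ell\le\max_{[a,b]}\psi$. □

The second lemma is a standard interpolation by bump functions.

LEMMA 4.2. *Let $z_k=t_kv_k$, where $0<t_k\to0$ and $v_k\to v=(p,d)\ne0$. Let $Q_k$ be polynomial mappings of degree at most two with $D^jQ_k(z_k)=o(t_k^{2-j})$, $j=0,1,2$. Then there are $\delta>0$ and $\mathcal G\in[\mathcal F]$ such that, along a subsequence, $\mathcal G=\mathcal F+Q_k$ on the ball of radius $\delta t_k$ about $z_k$. If $d\ne0$, we can also have $\mathcal G(\cdot,0)=F$.*

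PROOF. Let $\delta:=\|d\|/8$ if $d\ne0$, and $\delta:=\|v\|/8$ otherwise. Along a subsequence, the closed balls of radius $2\delta t_k$ about $z_k$ are disjoint and miss the origin. If $d\ne0$, they also miss the subspace $u=0$. Let $\zeta$ be a smooth function equal to $1$ for $\|z\|\le\delta$ and to $0$ for $\|z\|\ge2\delta$. The mappings $R_k(z):=\zeta((z-z_k)/t_k)Q_k(z)$ have disjoint supports, and their $C^2$ norms tend to zero. Hence $\sum_kR_k$ converges in $C^2$ and vanishes at $0$ together with its first two derivatives. Take $\mathcal G:=\mathcal F+\sum_kR_k$. □

THEOREM 4.1. *Consider the following statements.*

(i) *Condition* (1.3) *holds, and*

$$\lambda^TB(h,h)+\Theta(v,\lambda,h)>0,\qquad\forall\,v\ne0,\ \lambda\in\Lambda,\ h\ne0. \tag{4.1}$$

(ii) *Every $\mathcal G\in[\mathcal F]$ has uniform quadratic growth.*

(iii) *For every $\mathcal G\in[\mathcal F]$, the origin is a local minimizer of $g(\mathcal G(\cdot,0))$, and it has a neighborhood which, for every small $u$, contains at most one stationary point of $g(\mathcal G(\cdot,u))$.*

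*Then* (i)⇒(ii)⇒(iii). *If* (1.2) *holds, the three statements are equivalent.*

PROOF. (i)⇒(ii). Statement (i) is the same for all members of $[\mathcal F]$, so it suffices to consider $\mathcal F$. Suppose that $\mathcal F$ does not have uniform quadratic growth. Then there are $(x_k,u_k)\to0$, $x_k'\to0$, and $\varepsilon_k\downarrow0$ such that $x_k$ is stationary for $\varphi(\cdot,u_k)$ and

$$\varphi(x_k',u_k)<\varphi(x_k,u_k)+\varepsilon_k\|x_k'-x_k\|^2. \tag{4.2}$$

By (1.3), $f$ grows quadratically at $0$. Hence $r_k:=\|(x_k,u_k)\|>0$ for large $k$.

We first replace the quadratic term in (4.2) by a function whose gradient at every $x$ is $O(\|(x,u_k)\|)$. Let $\zeta\colon\mathbb R^n\to[0,1]$ be smooth, equal to $1$ for $\frac12\le\|x\|\le2$, and supported in $\frac14\le\|x\|\le3$. Put

$$\theta(x):=(1-\zeta(x))\|x\|^2+9\zeta(x),\qquad\theta_k(x):=r_k^2\,\theta\big((x-x_k)/r_k\big).$$

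Then $\theta_k(x)\ge\|x-x_k\|^2$, both $\theta_k$ and $\nabla\theta_k$ vanish at $x_k$, and $\|D^2\theta_k\|\le\kappa$ with $\kappa$ independent of $k$. If $\nabla\theta_k(x)\ne0$, then $\|x-x_k\|<r_k/2$ or $\|x-x_k\|>2r_k$. In both cases

$$\|(x,u_k)\|\ge\big|\,r_k-\|x-x_k\|\,\big|\ge\tfrac12\|x-x_k\|.$$

Consequently,

$$\|\nabla\theta_k(x)\|\le2\kappa\|(x,u_k)\|,\qquad\forall\,x. \tag{4.3}$$

Let $\psi_k:=\varphi(\cdot,u_k)-\varepsilon_k\theta_k$. The point $x_k$ is stationary for $\psi_k$, and $\psi_k(x_k')<\psi_k(x_k)$ by (4.2). Fix a small ball about $0$. On this ball $\psi_k$ is a maximum of functions with uniformly bounded Hessians, so it has the convexity property of Lemma 4.1. Also, $\psi_k\to f$ uniformly, $f$ is positive on the boundary, and the maximum of $\psi_k$ on $[x_k,x_k']$ tends to $0$. Thus Lemma 4.1 applies for large $k$. Shrinking the ball and passing to a subsequence, we obtain stationary points $\tilde x_k\to0$ of $\psi_k$ which are not local minimizers.

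Put $t_k:=\|(\tilde x_k,u_k)\|$. If $t_k=0$, then $u_k=0$ and $\|x_k\|=r_k$, so $\theta_k$ is constant near $0$. Then $\tilde x_k=0$ would be a local minimizer of $\psi_k$. Hence $t_k>0$.

Let $v_k:=(\tilde x_k,u_k)/t_k$ and $y_k:=\mathcal F(\tilde x_k,u_k)$. By stationarity and (4.3), there is $\lambda_k\in\partial g(y_k)$ with

$$D_x\mathcal F(\tilde x_k,u_k)^*\lambda_k=\varepsilon_k\nabla\theta_k(\tilde x_k)=o(t_k). \tag{4.4}$$

Since $\tilde x_k$ is not a local minimizer, there are a unit vector $h_k$ and $0<s_k\le t_k^3$ with $\psi_k(\tilde x_k+s_kh_k)<\psi_k(\tilde x_k)$. Put

$$w_k:=s_k^{-1}\big[\mathcal F(\tilde x_k+s_kh_k,u_k)-y_k\big]=D_x\mathcal F(\tilde x_k,u_k)h_k+O(s_k).$$

Along a subsequence, $(v_k,\lambda_k,h_k)\to(v,\lambda,h)$ with $\|v\|=\|h\|=1$. By (3.2) and (4.4), $\lambda\in\Lambda$ and the sequence is admissible for $(v,\lambda,h)$.

The function $\lambda_k^T\mathcal F(\cdot,u_k)-\varepsilon_k\theta_k$ has zero gradient at $\tilde x_k$. Its Hessian tends to $\lambda^TB$ uniformly on the segments $[\tilde x_k,\tilde x_k+s_kh_k]$. Therefore (3.1) gives

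$$0>\psi_k(\tilde x_k+s_kh_k)-\psi_k(\tilde x_k)=E_{\lambda_k}(y_k+s_kw_k)+\tfrac12s_k^2\lambda^TB(h,h)+o(s_k^2).$$

This contradicts (4.1).

(ii)⇒(iii). Local minimality follows by taking $u=0$ and $\hat x=0$ in Definition 1.1. Adding the growth inequalities at two stationary points shows that these points coincide.

(iii)⇒(i), under (1.2). Suppose first that (1.3) fails. Then $f(x_k)<\varepsilon_k\|x_k\|^2$ for some $0\ne x_k\to0$ and $\varepsilon_k\downarrow0$, and we may assume that $x_k/\|x_k\|$ converges. Apply Lemma 4.2 with $z_k=(x_k,0)$, $t_k=\|x_k\|$, and $Q_k\equiv-\varepsilon_kt_k^2e$. We obtain $g(\mathcal G(x_k,0))<0$, contrary to (iii).

Suppose now that (1.3) holds and that (4.1) fails at $(v,\lambda,h)$. Take an admissible sequence along which the quotients in (3.6) converge to $\Theta(v,\lambda,h)$. Put $z_k=(x_k,u_k):=t_kv_k$ and

$$a_k:=y_k-\mathcal F(z_k),\qquad b_k:=w_k-s_k^{-1}\big[\mathcal F(x_k+s_kh_k,u_k)-\mathcal F(z_k)\big],$$

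$$U_k:=b_kh_k^T/\|h_k\|^2,\qquad\pi_k:=\big[D_x\mathcal F(z_k)+U_k\big]^*\lambda_k.$$

By (3.2)–(3.5), $a_k=o(t_k^2)$, while $b_k$, $U_k$, and $\pi_k$ are $o(t_k)$. Define

$$\mathcal G_k(x,u):=\mathcal F(x,u)+a_k+(U_k-e\pi_k^T)(x-x_k).$$

Then $\mathcal G_k(z_k)=y_k$ and $D_x\mathcal G_k(z_k)^*\lambda_k=0$. Moreover, $\mathcal G_k(x_k+s_kh_k,u_k)$ differs from $y_k+s_kw_k$ by a multiple of $e\in L$. By (3.1) and Taylor's formula,

$$\Delta_k:=g(\mathcal G_k(x_k+s_kh_k,u_k))-g(y_k)=\tfrac12s_k^2\big[\Theta(v,\lambda,h)+\lambda^TB(h,h)+o(1)\big].$$

Hence $\Delta_k<\varepsilon_ks_k^2\|h_k\|^2$ for some positive $\varepsilon_k\to0$. Apply Lemma 4.2 with

$$Q_k:=\mathcal G_k-\mathcal F-\varepsilon_k\|x-x_k\|^2e.$$

For the resulting $\mathcal G\in[\mathcal F]$ and large $k$, the point $x_k$ is stationary for $g(\mathcal G(\cdot,u_k))$, and this function has a smaller value at $x_k+s_kh_k$. By (1.3), the origin is a strict local minimizer of $g(\mathcal G(\cdot,0))$. So, for any small ball about $0$ and large $k$, a minimizer of $g(\mathcal G(\cdot,u_k))$ over the ball is interior. It is a stationary point different from $x_k$, contrary to (iii). □

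If the direction $v=(p,d)$ in the last construction has $d\ne0$, then by Lemma 4.2 we can take $\mathcal G$ to be a parameterization of the original mapping $F$. This connects Theorem 4.1 with the all-parameterization property. The resulting condition is of the type used by Kojima (1980) and Benko and Rockafellar (2026).

COROLLARY 4.1. *Every $C^2$ parameterization of $F$ has uniform quadratic growth if*

$$\lambda^TB(h,h)>0\quad\text{for all }\lambda\in\Lambda\text{ and }h\ne0\text{ with }Ah\in K(\lambda). \tag{4.5}$$

*Under* (1.2), *the converse also holds.*

PROOF. If $h\in\mathscr C$ and $\lambda\in\Lambda$, then $Ah\in N_C(\lambda)\subset K(\lambda)$. So (4.5) implies (1.3). By Proposition 3.1(ii) and $\Theta\ge0$, it also implies (4.1) for every parameterization.

Conversely, uniform quadratic growth implies (1.3). Suppose that (4.5) fails at $(\lambda,h)$. Take $\mathcal F(x,u):=F(x)$, $u\in\mathbb R$, and $v=(0,1)$. By Proposition 3.1(iii), condition (4.1) fails at $(v,\lambda,h)$. The construction above then gives a parameterization of $F$ without uniform quadratic growth. □

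Under nondegeneracy and strict complementarity, $\Lambda=\{\bar\lambda\}$ with $\bar\lambda\in\operatorname{ri}C$. Then $K(\bar\lambda)=L$ and $\mathscr C=A^{-1}L$, so (4.5) coincides with (1.3). We thus recover Theorem 5.2 of Shapiro (2003), without using (1.2).

**5. Explicit second-order conditions.** We now compute $\Theta$. Suppose first that $g$ is piecewise linear, i.e., $C$ is a polytope. No regularity condition is needed in this case. For a nonempty face $\Phi$ of $C$, let

$$N_\Phi:=\{y\colon\Phi\subset\partial g(y)\},\qquad L_\Phi:=(\Phi-\Phi)^\perp.$$

The cone $N_\Phi$ is polyhedral and spans $L_\Phi$.

THEOREM 5.1. *Let $C$ be a polytope and $\lambda\in\Lambda$. Then $\Theta(v,\lambda,h)=0$ if some face $\Phi$ containing $\lambda$ satisfies*

$$\mathcal Av\in N_\Phi,\qquad\mathcal B(v,v)\in N_\Phi+\operatorname{rge}\mathcal A,\qquad-B_v^*\lambda\in\mathbb R_+A^*\Phi, \tag{5.1}$$

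$$Ah\in L_\Phi,\qquad B_vh\in L_\Phi+\operatorname{rge}A. \tag{5.2}$$

*Otherwise $\Theta(v,\lambda,h)=+\infty$. Thus* (4.1) *means that $\lambda^TB(h,h)>0$ whenever a face $\Phi$, a multiplier $\lambda\in\Lambda\cap\Phi$, and nonzero $v$ and $h$ satisfy* (5.1) *and* (5.2).

PROOF. Suppose that (5.1) and (5.2) hold. Choose $v'$, $h'$, $\rho\ge0$, and $\lambda'\in\Phi$ such that

$$\nu:=\mathcal Av'+\tfrac12\mathcal B(v,v)\in N_\Phi,\qquad Ah'+B_vh\in L_\Phi,\qquad-B_v^*\lambda=\rho A^*\lambda'.$$

Take $\bar\nu\in\operatorname{ri}N_\Phi$ and $t_k\downarrow0$, and put

$$v_k:=v+t_kv',\qquad h_k:=h+t_kh',\qquad\lambda_k:=\lambda+t_k\rho(\lambda'-\lambda),$$

$$y_k:=t_k\mathcal Av+t_k^2\nu+t_k^3\bar\nu,\qquad w_k:=Ah_k+t_kB_vh.$$

For large $k$ we have $\lambda_k\in\Phi$, $y_k\in\operatorname{ri}N_\Phi$, and $w_k\in L_\Phi$. Choose $0<s_k\le t_k^3$ with $y_k+s_kw_k\in N_\Phi$. The sequence is admissible, and the quotients in (3.6) vanish.

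Conversely, take an admissible sequence with bounded quotients. Write $\lambda_k=\sum_i\alpha_{ki}c_i$ as a convex combination of the vertices of $C$. Every vertex with positive weight lies in $\partial g(y_k)$. We may assume that each ratio $\alpha_{ki}/t_k$ converges in $[0,+\infty]$. Let $I$ be the set of indices with a nonzero limit. It is nonempty, because the weights sum to one.

Let $\bar c$ be the average of the $c_i$, $i\in I$, and let $\Phi$ be the face with $\bar c\in\operatorname{ri}\Phi$. Then $\Phi$ contains these vertices and $\lambda$, and $y_k\in N_\Phi$ for large $k$. Also, the distance from $A^*\lambda_k/t_k$ to $\mathbb R_+A^*\Phi$ tends to zero. Since polyhedral cones are closed, (3.3) and (3.4) give (5.1).

We have $E_{\lambda_k}=\sum_i\alpha_{ki}E_{c_i}\ge\gamma t_kE_{\bar c}$ for some $\gamma>0$. Since $y_k\in L_\Phi$ and $\bar c\in\operatorname{ri}\Phi$, there is also $\gamma'>0$ with

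$$E_{\bar c}(y_k+s_kw_k)\ge s_k\max_{c\in\Phi}(c-\bar c)^Tw_k\ge\gamma's_k\operatorname{dist}(w_k,L_\Phi).$$

Hence $\operatorname{dist}(w_k,L_\Phi)=O(s_k/t_k)=o(t_k)$, and (3.5) gives (5.2). □

Consider Example 2.1, where $\mathcal A=0$ and (1.3) holds. The vertex $(1,0)$ gives a positive Hessian. For $\Phi=C$ and $h\ne0$, conditions (5.1) and (5.2) require $p(3p+(1+\beta)d)=0$ and $6p+(1+\beta)d=0$, which force $v=0$. For the vertex $(0,1)$, the Hessian is negative, (5.2) is vacuous, and (5.1) reads

$$-p^2-\beta dp\ge2p^2+dp,\qquad2p+\beta d=0.$$

This system has a nonzero solution iff $\beta\le2$. Hence (4.1) holds iff $\beta>2$.

Now let $g$ be arbitrary, and assume the *nondegeneracy* condition

$$\operatorname{rge}A+L=\mathbb R^m. \tag{5.3}$$

Then $A^*$ is one-to-one on $L^\perp$, and $\Lambda=\{\bar\lambda\}$. Consider the usual auxiliary problem of sensitivity analysis (cf. Shapiro 2003, §5),

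$$\operatorname*{Min}_p\ \tfrac12\bar\lambda^T\mathcal B\big((p,d),(p,d)\big)\quad\text{subject to}\quad\mathcal A(p,d)\in N_C(\bar\lambda).$$

With $v=(p,d)$, its first-order conditions are

$$\eta:=\mathcal Av\in N_C(\bar\lambda),\qquad\mu\in T_C(\bar\lambda),\qquad\mu^T\eta=0,\qquad A^*\mu+B_v^*\bar\lambda=0. \tag{5.4}$$

Let $\Gamma(\eta,\mu,w)$ be the infimum of (3.6) over all sequences with $0<t_k\to0$, $0<s_k=o(t_k^2)$, $\lambda_k\in\partial g(y_k)$, and

$$y_k/t_k\to\eta,\qquad(\lambda_k-\bar\lambda)/t_k\to\mu,\qquad w_k\to w. \tag{5.5}$$

The function $\Gamma$ depends only on $g$ and $\bar\lambda$.

THEOREM 5.2. *Suppose that* (5.3) *and* (1.3) *hold. Then* (4.1) *holds iff, for every $d\ne0$ and every solution $(p,\mu)$ of* (5.4),

$$\bar\lambda^TB(h,h)+\Gamma(\eta,\mu,Ah)>0,\qquad\forall\,h\ne0. \tag{5.6}$$

PROOF. Take an admissible sequence for $(v,\bar\lambda,h)$. The vectors $(\lambda_k-\bar\lambda)/t_k$ lie in $T_C(\bar\lambda)\subset L^\perp$. By (3.4), they converge to the unique $\mu\in L^\perp$ with $A^*\mu=-B_v^*\bar\lambda$. So (5.5) holds with $\eta=\mathcal Av$ and $w=Ah$. From $y_k\in N_C(\lambda_k)$ we obtain $\eta\in N_C(\bar\lambda)$ and $\mu^T\eta\ge0$. Since $\mu\in T_C(\bar\lambda)$, it follows that $\mu^T\eta=0$. Hence $\Theta(v,\bar\lambda,h)=+\infty$ unless (5.4) holds for some $\mu$, and in that case $\Theta(v,\bar\lambda,h)\ge\Gamma(\eta,\mu,Ah)$.

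Conversely, assume (5.4), and take sequences as in (5.5) with $w=Ah$. By (5.3), there is a linear mapping $A^-$ with $AA^-y-y\in L$ for all $y$. Put

$$v_k:=v+\Big(A^-\big[y_k/t_k-\eta-\tfrac12t_k\mathcal B(v,v)\big],\,0\Big),\qquad h_k:=h+A^-\big[w_k-Ah-t_kB_vh\big].$$

Then $(v_k,h_k)\to(v,h)$, (3.4) holds, and (3.3) and (3.5) hold modulo $L$. Thus $\Theta(v,\bar\lambda,h)=\Gamma(\eta,\mu,Ah)$.

Finally, if $d=0$, then (5.4) gives $p\in\mathscr C$ and $\bar\lambda^TB(p,p)=-\mu^TAp=0$. By (1.3), $p=0$. So for solutions of (5.4), $v\ne0$ is equivalent to $d\ne0$. □

We next compute $\Gamma$ when $g$ is the largest eigenvalue of a symmetric matrix. We use the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$ and write $W$ for multipliers, so that $C=\{W\succeq0\colon\operatorname{tr}W=1\}$. Let $\overline W:=\bar\lambda$, and let $\Pi$ be the orthogonal projector onto $\ker\overline W$. Given $w$, and given $\eta$ and $\mu$ satisfying the first three relations in (5.4), put

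$$Z:=\langle\overline W,\eta\rangle I-\eta,\qquad M:=\Pi\mu\Pi,\qquad J:=\langle\overline W,w\rangle I-w.$$

Those relations give $Z\succeq0$, $Z\overline W=0$, $\operatorname{tr}\mu=0$, $M\succeq0$, and $ZM=0$. We denote the Moore–Penrose inverse by $\dagger$.

PROPOSITION 5.1. *For the largest eigenvalue function,*

$$\Gamma(\eta,\mu,w)=\begin{cases}2\langle M,JZ^\dagger J\rangle,&\text{if }J\overline W=0\text{ and }\operatorname{rge}(JM)\subset\operatorname{rge}Z,\\+\infty,&\text{otherwise.}\end{cases}$$

PROOF. Take sequences as in (5.5), with multipliers $W_k$ and bounded quotients. Put $\sigma_k:=s_k/t_k$, $y_k':=y_k+s_kw_k$, and

$$S_k:=[g(y_k)I-y_k]/t_k,\qquad S_k':=[g(y_k')I-y_k']/t_k.$$

Both matrices are positive semidefinite and converge to $Z$, and $S_kW_k=0$. By (3.1), $J_k:=(S_k'-S_k)/\sigma_k\to J$. Moreover,

$$s_k^{-2}E_{W_k}(y_k')=\sigma_k^{-2}\langle W_k/t_k,S_k'\rangle. \tag{5.7}$$

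For large $k$, the block of $W_k$ on $\operatorname{rge}\overline W$ is positive definite. Let $W_k''$ be the Schur complement of this block, padded with zeros, and let $W_k':=W_k-W_k''$. Both matrices are positive semidefinite, $W_k'\to\overline W$, and $W_k''/t_k\to M$.

Fix $\rho>0$, and put $V_k:=(\rho W_k'+W_k''/t_k)^{1/2}$. Then $V_k\to V:=(\rho\overline W+M)^{1/2}$. For large $k$ we have $V_k^2\preceq W_k/t_k$, and hence $S_kV_k=0$. For any square matrix $Y$, the inequality $\langle V_k-\sigma_kY,S_k'(V_k-\sigma_kY)\rangle\ge0$ now gives

$$\sigma_k^{-2}\langle W_k/t_k,S_k'\rangle\ge2\langle Y,J_kV_k\rangle-\langle Y,S_k'Y\rangle.$$

Let $k\to\infty$ and maximize over $Y$. We obtain that $\operatorname{rge}(JV)\subset\operatorname{rge}Z$, and that the lower limit of (5.7) is at least $\langle\rho\overline W+M,JZ^\dagger J\rangle$. In particular, the ranges of $JM$ and $J\overline W$ lie in $\operatorname{rge}Z$. Since $\rho$ is arbitrary, $\langle\overline W,JZ^\dagger J\rangle=0$, and therefore $J\overline W=0$. This proves the inequality "$\ge$".

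For the opposite inequality, let $J\overline W=0$ and $\operatorname{rge}(JM)\subset\operatorname{rge}Z$. Suppose first that $\Pi\mu(I-\Pi)=0$. For small $t_k\downarrow0$, the matrix $W_k:=\overline W+t_k\mu$ belongs to $C$ and has range $\operatorname{rge}\overline W\oplus\operatorname{rge}M$. Let $P$ and $P_0$ be the orthogonal projectors onto $\ker W_k$ and $\ker W_k\cap\ker Z$, respectively. Our assumptions on $J$ give $(I-P)J(I-P)=0$. Put

$$S_k:=Z+t_kP_0,\qquad Y_k:=(I-\tfrac12P)JS_k^\dagger,\qquad\sigma_k:=t_k^2,\qquad s_k:=t_k^3.$$

Since $S_k^\dagger S_k=P$, we have $Y_kS_k+S_kY_k^T=J$. Also, $Y_kS_kY_k^T=O(1/t_k)$. The matrix

$$S_k':=(I+\sigma_kY_k)S_k(I+\sigma_kY_k)^T=S_k+\sigma_kJ+\sigma_k^2Y_kS_kY_k^T$$

is positive semidefinite and singular. Take

$$y_k:=t_k(g(\eta)I-S_k),\qquad w_k:=w-\sigma_kY_kS_kY_k^T.$$

Then $W_k\in\partial g(y_k)$ and (5.5) holds. The matrix $y_k+s_kw_k$ differs from $-t_kS_k'$ by a multiple of $I$, so (5.7) holds as well. Using $PW_k=0$, $JW_k=t_kJM$, and $P_0JM=0$, we find that its value is

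$$\langle W_k/t_k,JS_k^\dagger J\rangle=\langle M,JZ^\dagger J\rangle.$$

For general $\mu$, apply this construction to the block diagonal part of $\mu$. Then conjugate $W_k$, $y_k$, and $w_k$ by the orthogonal matrix $\exp(t_k\Omega)$, where $\Omega:=\Pi\mu\overline W^\dagger-\overline W^\dagger\mu\Pi$. The quotients do not change. Relations (5.5) hold because $\Omega\overline W-\overline W\Omega$ is the off-diagonal part of $\mu$. □

Thus, for nondegenerate largest eigenvalue problems, (5.6) has the form of the strong second-order condition of Sun (2006). It is imposed at the stationary points of the auxiliary problems with $d\ne0$, and it need not hold for the unperturbed problem.

Consider Example 2.3, where (5.3) and (1.3) hold. By homogeneity and symmetry it suffices to take $d=1$. In (5.4) we have $Z=X(p)\succeq0$, so $p_4=p_5=0$. The nonzero block of $M$ is

$$\begin{pmatrix}p_1-1&-p_2/2\\-p_2/2&p_3+1\end{pmatrix}\succeq0.$$

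The off-diagonal entries of $MZ=0$ sum to $p_2(p_1+p_3)/2$, which together with $Z\succeq0$ gives $p_2=0$. It follows that $p_3=0$ and $p_1=1$, that is, $Z=\operatorname{diag}(0,1,0)$ and $M=\operatorname{diag}(0,0,2)$. By Proposition 5.1, $\Gamma(\eta,\mu,Ah)$ is finite only if $h_3=h_4=h_5=0$, and then it equals $4h_2^2$. The left-hand side of (5.6) becomes $h_1^2+3h_2^2$, and so (5.6) holds. Here the curvature term compensates for the negative eigenvalue of the Hessian.

Theorem 4.1 also covers problems that are both degenerate and nonpolyhedral, but we have no general closed form of $\Theta$ for them. Extended real-valued outer functions have not been treated here.
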